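# Day-to-Day Route Swapping with Persistent Perception Errors and a General Relaxation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logit-based Smith dynamic represents perception errors by adding an entropy term to path costs. This study asks what Smith's swapping rule does when each traveler actually has perception errors and keeps them from day to day. We consider any network with smooth, separable, nondecreasing link costs and a smooth, positive, light-tailed error density, which covers logit and nondegenerate probit. Path flows approach stochastic user equilibrium (SUE) with error $O(1/t)$, and costs with error $o(1/t)$. The volume of swapping between two paths is asymptotic to an explicit constant times $t^{-2}$, provided that the initial assignment has no jump along their final indifference boundary. The constant depends on neither the size of the disturbance nor the slopes of the cost functions. In contrast, the logit-based Smith dynamic converges exponentially. For two identical linear links with logit errors, moderate congestion, and a small initial imbalance, we also find the exact power law followed by the flows.

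**Keywords:** day-to-day • stochastic user equilibrium • persistent heterogeneity • Lyapunov function • rate of convergence

## 1. Introduction

At stochastic user equilibrium (SUE), every traveler uses the path that minimizes the sum of the actual cost and a random error (Daganzo and Sheffi 1977). The static theory need not say whether the error is drawn afresh for each trip or belongs permanently to the traveler. Both readings give the same flows. The second is natural when the error stands for taste or a lasting misjudgment of a road.

Away from equilibrium the distinction matters. Under the rule of Smith (1984), travelers move to a cheaper path at a rate proportional to the saving. Smith and Watling (2016) adapted this rule to logit SUE. Xiao et al. (2019) placed the adaptation in a general framework, in which the path cost $c_r$ is replaced by the potential $c_r+\theta\ln f_r$ and the objective of Fisk (1980) acts as a free energy. Ye (2022) related a flow-based model of this kind to cost learning. The potential, however, is common to all users of a path, whereas perceived costs differ among them. This raises a simple question: *how does a network relax when each traveler applies Smith's rule to his or her own perceived costs?*

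The closest results come from evolutionary game theory. Ely and Sandholm (2005) showed that agents with persistent errors who best respond at a constant rate generate the perturbed best response dynamic, which for Gumbel errors is the logit dynamic. When switching rates depend on gains, the aggregate generally obeys no closed equation and can even move away from an aggregate equilibrium (Zusai 2018). Zusai (2019) formulated such dynamics, including Smith's, for a continuum of types and proved stability in potential games. For reinforcement learning in market entry games, Perepelitsa (2015) found that aggregate adjustment precedes the sorting of individuals. We know of no earlier convergence rate for Smith's rule with a continuum of persistent errors.

In this paper, we obtain the exact long-run law of swapping under the conditions stated in the abstract. With logit errors, the number of travelers per unit time who swap between paths $r$ and $s$ satisfies
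$$J_{rs}(t)\sim\frac{f_r^*f_s^*}{\alpha\,\theta\, d\;t^2}.$$
Here $f^*$ is the SUE flow, $\alpha$ the swapping coefficient, $\theta$ the noise level, and $d$ the demand.

With constant costs this formula is elementary, since only travelers with gains of order $1/t$ are still moving at time $t$. With congestion, those travelers could shift costs by the same order $1/t$, and so change who wants to move. The main work is to prove that they do not, however steep the cost functions are. We do this with a new dissipation inequality. Its use follows the passivity method (Popov 1961, Fox and Shamma 2013), and the idea of measuring entropy in self-similar variables is borrowed from nonlinear diffusion (Carrillo and Toscani 2000).

Section 2 describes the assignment problem. Section 3 presents the model, the relaxation law, and its relation to the framework of Xiao et al. (2019). Section 4 proves the law, Section 5 treats a two-link network, and Section 6 concludes.

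## 2. The Stochastic Traffic Assignment Problem

Consider a finite network in which origin–destination (OD) pair $w$ has demand $d_w>0$ and a finite path set $R_w$. A path index identifies its OD pair. Path flows $f_r$ induce link flows $v_a$, and the path cost $c_r$ is the sum of the costs $c_a(v_a)$ of its links. A traveler of *type* $\varepsilon\in\mathbb R^{R_w}$ perceives the cost of path $r$ as $u_r=c_r+\varepsilon_r$. Throughout, $C$ and $\kappa$ denote positive constants that are independent of time and type and may change from line to line.

**Assumption 1.** Each $c_a$ is nondecreasing and twice continuously differentiable on $[0,\sum_w d_w]$.

**Assumption 2.** For each OD pair, $\varepsilon$ has a positive, continuously differentiable density $p$ with $p+|\nabla p|\le Ce^{-\kappa|\varepsilon|}$.

Both assumptions apply throughout. The second covers normal errors with nonsingular covariance. It also covers *logit errors*, for which the variables $-\varepsilon_r/\theta_w$ are independent standard Gumbel.

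Let $P_r(\mathbf c)$ be the probability that $r$ has the lowest perceived cost. SUE is defined by $f_r^*=d_wP_r(\mathbf c^*)$ with $\mathbf c^*=\mathbf c(\mathbf f^*)$. Assumption 1 gives
$$\Pi:=(\mathbf c-\mathbf c^*)^T(\mathbf f-\mathbf f^*)=\sum_a(c_a-c_a^*)(v_a-v_a^*)\ge\kappa|\mathbf c-\mathbf c^*|^2. \tag{1}$$
If $\mathbf f$ is also an SUE, cost minimization by each type gives $\Pi\le0$. Hence SUE is unique. For distinct $r,s\in R_w$, define the *substitution coefficient*
$$S_{rs}=d_w\frac{\partial P_s}{\partial c_r}(\mathbf c^*). \tag{2}$$
It is positive and symmetric in $r$ and $s$. For logit errors, $S_{rs}=f_r^*f_s^*/(\theta_wd_w)$.

## 3. Day-to-Day Dynamics with Persistent Errors

### 3.1. The Model

Let $x_r(\varepsilon,t)$ be the share of type $\varepsilon$ on path $r$, and write $h_+=\max(h,0)$. Applying Smith's rule to perceived costs, with $\alpha_w>0$, gives
$$\dot x_r=\alpha_w\sum_{s\in R_w}\big[x_s(u_s-u_r)_+-x_r(u_r-u_s)_+\big],\qquad f_r=d_w\,\mathbb E\,x_r. \tag{3}$$
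The expectation is over types, and the initial shares are any Borel functions of type.

For a given cost trajectory, (3) is the forward equation of a Markov chain and is nonexpansive in the $\ell^1$ norm. Two solutions whose swapping rates differ by at most $\delta(t)$ therefore satisfy
$$|\mathbf x(t)-\tilde{\mathbf x}(t)|_1\le|\mathbf x(0)-\tilde{\mathbf x}(0)|_1+C\int_0^t\delta(\tau)\,d\tau. \tag{4}$$
The rates are Lipschitz in $\mathbf f$, uniformly in type. Picard iteration on $\mathbf f$ thus gives a unique global solution, with $\mathbf f$ continuously differentiable.

For integers $k\ge0$, with $h_+^0$ read as the indicator of $h>0$, define
$$M_{k,rs}(t)=d_w\,\mathbb E\big[x_r(u_r-u_s)_+^k+x_s(u_s-u_r)_+^k\big].$$
Then $M_{0,rs}$ counts the travelers who use one of the two paths and prefer the other. The gross swapping volume between the paths is $J_{rs}=\alpha_wM_{1,rs}$.

### 3.2. A General Relaxation Law

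Write $u_r^*=c_r^*+\varepsilon_r$.

**Definition 1.** The initial state is *regular* for the pair $r,s$ if $\mathbf x(\cdot,0)$ is continuous at almost every point of the hyperplane $\{u_r^*=u_s^*\}$.

An initial assignment that is independent of type is regular. So is the equilibrium that prevailed before a network change, whenever the change alters the equilibrium value of $c_r-c_s$. Some such condition is needed, because a population that starts fully sorted at SUE never moves.

**Proposition 1.** *Under Assumptions 1 and 2, every solution of (3) satisfies*
$$|\mathbf f(t)-\mathbf f^*|=O(1/t),\qquad|\mathbf c(t)-\mathbf c^*|=o(1/t). \tag{5}$$
*If the initial state is regular for $r,s\in R_w$, then for every integer $k\ge0$,*
$$M_{k,rs}(t)\sim\frac{k!\,S_{rs}}{(\alpha_wt)^{k+1}},\qquad\text{and in particular}\qquad J_{rs}(t)\sim\frac{S_{rs}}{\alpha_wt^2}. \tag{6}$$

The proof is in Section 4. The cost functions enter (6) only through the equilibrium costs, and the initial state does not enter at all. A small disturbance and a large one therefore leave the same tail of swapping, although the tail may begin at different times.

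### 3.3. Comparison with the Logit-Based Smith Dynamic

For logit errors, Xiao et al. (2019) define $\mu_r=c_r+\theta_w\ln f_r$ and study
$$\dot f_r=\alpha_w\sum_{s\in R_w}\big[f_s(\mu_s-\mu_r)_+-f_r(\mu_r-\mu_s)_+\big]. \tag{7}$$
They show that Fisk's function $G=\sum_a\int_0^{v_a}c_a+\sum_w\theta_w\sum_rf_r\ln f_r$ decreases along (7). A standard step of the entropy method (Boucheron et al. 2013, chapter 6) supplies a rate.

**Proposition 2.** *Along any positive solution of (7),*
$$G(t)-G_{\min}\le(G(0)-G_{\min})\exp\big(-2t\min_w\alpha_w\theta_w\big).$$

**Proof.** Let $k_r=(\mu_r-\min_{s\in R_w}\mu_s)/\theta_w$. Then
$$\dot G=-\sum_w\alpha_w\sum_{r,s}f_r(\mu_r-\mu_s)_+^2\le-\sum_w\alpha_w\theta_w^2\sum_rf_rk_r^2.$$
Replace the convex first term of $G$ by its tangent at $\mathbf f$ and minimize over feasible flows. This gives
$$G-G_{\min}\le\sum_w\theta_w\Big[\sum_rf_rk_r+d_w\ln\sum_r\frac{f_r}{d_w}e^{-k_r}\Big]\le\frac12\sum_w\theta_w\sum_rf_rk_r^2,$$
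by $\ln h\le h-1$ and $e^{-k}\le1-k+k^2/2$. The two inequalities imply the claim. □

Since $G$ is strongly convex with an interior minimum, flows and swapping volumes under (7) settle exponentially. Thus (3) and (7) share an equilibrium and a swapping rule, yet no choice of the coefficients in (7) reproduces (6).

### 3.4. Analogy to Thermodynamics

The free energy of the population in (3) is
$$\mathcal F=\sum_a\int_0^{v_a}c_a(\omega)\,d\omega+\sum_wd_w\,\mathbb E\sum_rx_r\varepsilon_r.$$
For logit errors, $G(\mathbf f)$ is, up to a constant, the minimum of $\mathcal F$ over assignments with flows $\mathbf f$ (see Galichon and Salanié 2022). Fisk's function therefore treats travelers as already sorted. The part it leaves out can dominate.

**Corollary 1.** *If the initial state is regular for all pairs, then*
$$t^2(\mathcal F-\mathcal F_{\min})\to\sum_w\sum_{\{r,s\}\subset R_w}S_{rs}/\alpha_w^2.$$
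*For logit errors on parallel links with positive cost slopes, the same trajectory has $t^2(G-G_{\min})\to0$.*

**Proof.** By (3), $\dot{\mathcal F}=-\sum_w\sum_{\{r,s\}}\alpha_wM_{2,rs}$. Lemma 1 below shows that almost every type ends on its best path, so $\mathcal F\to\mathcal F_{\min}$. Integrating (6) with $k=2$ proves the first claim. On parallel links with positive slopes, (5) gives $|\mathbf f-\mathbf f^*|=o(1/t)$, and $G-G_{\min}=O(|\mathbf f-\mathbf f^*|^2)$. □

## 4. Proof of the Relaxation Law

### 4.1. Preliminary Rates

Let $\Delta_r=u_r^*-\min_qu_q^*$.

**Lemma 1.** *For $t\ge1$, we have $|\mathbf f-\mathbf f^*|\le C/t$ and $|\dot{\mathbf f}|\le C/t^2$. Moreover, for every type and each fixed $k\ge0$,*
$$x_r\le Ce^{-\kappa t\Delta_r},\qquad x_r(u_r-u_s)_+^k\le Ct^{-k}e^{-\kappa t(\Delta_r+\Delta_s)}. \tag{8}$$

**Proof.** Let $M_k$ be the sum of $M_{k,rs}$ over all pairs. Each difference $\varepsilon_r-\varepsilon_s$ has a bounded density. Splitting gains at a level $\delta$ gives $M_j\le C\delta^{j+1}+\delta^{j-k}M_k$ for $j<k$. Hence
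$$M_j\le CM_k^{(j+1)/(k+1)}. \tag{9}$$
Now average the Lyapunov function of Smith (1984) over types. Put $\psi_r=\frac12\sum_s(u_r-u_s)_+^2$ and $\Psi=\sum_w\alpha_wd_w\mathbb E\sum_rx_r\psi_r$, which is comparable to $M_2$. Then
$$\dot\Psi=-\dot{\mathbf c}^T\dot{\mathbf f}-\sum_w\alpha_w^2d_w\,\mathbb E\sum_{r,s}x_r(u_r-u_s)_+(\psi_r-\psi_s).$$
Here $\dot{\mathbf c}^T\dot{\mathbf f}\ge0$, and $\psi_r-\psi_s\ge\frac12(u_r-u_s)^2$ when $u_r>u_s$. Thus $\dot\Psi\le-\kappa M_3\le-\kappa\Psi^{4/3}$, and so $M_2\le Ct^{-3}$.

By (9), $M_1\le Ct^{-2}$ and $M_0\le C/t$. Since $|\dot{\mathbf f}|\le CM_1$, the flows converge with error $O(1/t)$. Since $|f_r-d_wP_r(\mathbf c)|\le M_0$, the limit is SUE.

Among the ordered values $u_q^*$ up to $u_r^*$, there is a gap of length at least $\Delta_r/|R_w|$. If $t\Delta_r$ exceeds a large constant, half of this gap persists in the perceived costs throughout $[t/2,t]$. During that interval, the set of paths above the gap receives nobody and loses users at rate at least $\kappa\Delta_r$. This proves the first bound in (8), which is trivial for bounded $t\Delta_r$. The second follows because $u_r>u_s$ implies that both $\Delta_s$ and $u_r-u_s$ are at most $\Delta_r+C/t$. □

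### 4.2. A Dissipation Inequality

We next isolate one indifference boundary. Given a continuous function $y$ on $[1,\infty)$, let $m(z,t)$, $z\in\mathbb R$, solve
$$\dot m=(y-z)_+(1-m)-(z-y)_+m. \tag{10}$$
Take $m(z,1)=\frac12e^{-z}$ for $z\ge0$ and $m(z,1)=1-\frac12e^{z}$ for $z<0$. Define the excess flow $\xi(t)=\int(m-\mathbf 1_{z<0})\,dz$.

**Lemma 2.** *For every continuous $y$ and every $T\ge1$,*
$$\int_1^Ty\,(2t^2\dot\xi+3t\xi)\,dt\ge0.$$

**Proof.** *Step 1: Notation.* Set
$$\zeta=tz,\qquad b=ty,\qquad\eta=|\zeta-b|,\qquad\varphi=-\partial m/\partial\zeta.$$
Let $n$ equal $m$ for $\zeta>b$ and $1-m$ for $\zeta<b$. Let $\ell$ equal $m$ for $\zeta>0$ and $1-m$ for $\zeta<0$. Write $D=t\,\partial/\partial t$ at fixed $z$. Equation (10) and its $z$-derivative give
$$Dm=(b-\zeta)n,\qquad D\varphi=n-\varphi-\eta\varphi. \tag{11}$$
The differentiation in $z$ is valid whenever $\{t:y(t)=z\}$ is null, hence for all but countably many $z$. In particular, $\varphi$ is a positive probability density in $\zeta$. With $\lambda=(1-\varphi/\ell)_+$, define
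$$H=\int\varphi\ln(2\varphi e^{|\zeta|})\,d\zeta,\qquad K=\int|\zeta|\,\ell\lambda^2\,d\zeta.$$
Both vanish at $t=1$. Both are nonnegative, $H$ being a relative entropy. It therefore suffices to prove
$$D(H+2K)\le\Sigma:=b\,(2t^2\dot\xi+3t\xi). \tag{12}$$
We may differentiate under the integrals. Indeed, on $[1,T]$ the functions $\ell$ and $\varphi$ are locally bounded above and away from zero, and for $|z|>\max|y|$ both equal $\frac12\exp(-t|z|\pm\int_1^ty)$.

By the symmetry $(z,y,m)\mapsto(-z,-y,1-m)$, we may assume $b\ge0$ at the time considered. Let $I$ be the interval $0<\zeta<b$. On each of the half-lines $\zeta>b$ and $\zeta<b$, we have $\varphi=-\partial n/\partial\eta$. Hence, on each,
$$\int_0^\infty F'n\,d\eta=\int_0^\infty F\varphi\,d\eta \tag{13}$$
for continuous, piecewise smooth $F$ of polynomial growth with $F(0)=0$.

*Step 2: The terms of (12).* We have $t\xi=b+\int\operatorname{sgn}(\zeta-b)\,n$ and $t^2\dot\xi=\int(b-\zeta)n$. Using (13) with $F=\eta$ gives
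$$\Sigma=3b^2+b\int\operatorname{sgn}(\zeta-b)\big[(1-2\eta)(n-\varphi)+\varphi\big]. \tag{14}$$

By (11),
$$DH=\int(n-\eta\varphi)(\ln\varphi+|\zeta|)+\int(|\zeta|-1)\varphi.$$
Since $n-\eta\varphi=\partial(\eta n)/\partial\eta$, integration by parts gives
$$\int(n-\eta\varphi)\ln n=\int\eta\varphi,\qquad\int(n-\eta\varphi)|\zeta|=-\int\eta n+2\int_I\eta n.$$
Together with $\int n=\int\eta\varphi$, these yield
$$DH=-\int\Gamma+b\int\operatorname{sgn}(\zeta-b)\,\varphi+2\int_I\big[b\varphi+\eta(n-\varphi)\big], \tag{15}$$
where
$$\Gamma=\Big(n\ln\frac n\varphi-n+\varphi\Big)+\eta\Big(\varphi\ln\frac\varphi n-\varphi+n\Big)\ge\frac{(1+\eta)(n-\varphi)^2}{2\max(n,\varphi)}. \tag{16}$$
The lower bound is Taylor's formula applied to each bracket.

Next,
$$DK=\int|\zeta|\big[2\ell\lambda^2+(2\lambda-\lambda^2)D\ell-2\lambda D\varphi\big].$$
Outside $I$ we have $\ell=n$ and $D\ell=-\eta n$, and the bracket equals $-\eta n\lambda^2$. In $I$ we have $\ell=m$ and $D\ell=\eta n$, and the bracket equals
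$$2\lambda m+2\lambda\eta\varphi-2\lambda n+\eta n(2\lambda-\lambda^2)\le2m+(\eta-1)_+(2\varphi+n).$$
The inequality is trivial if $\lambda=0$, and otherwise follows from $\lambda m=m-\varphi$. Also $\int_I2\zeta m=b^2\int_{\zeta>b}\varphi+\int_I\zeta^2\varphi$.

We combine these facts with (14), (15), and $\int\varphi=1$, and drop the nonpositive part of $DK$ on $\zeta<0$. The result is $\Sigma-D(H+2K)\ge Q_++Q_-$. On the half-line $\zeta=b+\eta$,
$$Q_+=\int_0^\infty\big[b^2\varphi+b(1-2\eta)(n-\varphi)+\Gamma+2(b+\eta)\eta n\lambda^2\big]d\eta.$$
On the half-line $\zeta=b-\eta$,
$$\begin{aligned}Q_-={}&\int_0^\infty\big[3b^2\varphi+b(2\eta-1)(n-\varphi)+\Gamma\big]d\eta\\&-2\int_0^b\big[(b+\zeta^2)\varphi+\eta(n-\varphi)+\zeta(\eta-1)_+(2\varphi+n)\big]d\eta.\end{aligned}$$

*Step 3: $Q_+\ge0$.* If $\varphi\le n$, then $\varphi=n(1-\lambda)$, and the integrand is at least $n\,(b(1-\lambda)-\eta\lambda)^2$. If $\varphi>n$, put $j=1-n/\varphi$. By (16), the integrand is at least $\varphi\,(b^2-bj+j^2/2)\ge0$.

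*Step 4: $Q_-\ge0$ when $b\le1$.* For numbers $X\ge0$ and $Y$, let $Z=Y$ if $Y\ge0$ and $Z=X-Y$ otherwise. Then
$$Z^2\le2(1+\eta)X\quad\Longrightarrow\quad X\varphi+Y(n-\varphi)+\Gamma\ge0. \tag{17}$$
Only the case $Y(n-\varphi)<0$ needs checking. There, by (16), the expression is at least $\max(n,\varphi)\,[X-Zj+(1+\eta)j^2/2]$ with $j=|n-\varphi|/\max(n,\varphi)$, and this quadratic is nonnegative.

For $\eta>b$, write $h=\eta-b$ and $\nu=1/(1+h)$. Take $F=-2b\eta$ for $\eta\le b$, and $F=2b^2(h^2\nu-1)$ for $\eta>b$. Add $\int(F\varphi-F'n)=0$ to $Q_-$. The integrand takes the form in (17).

For $\eta<b$, the coefficients are
$$X=3b^2-2\zeta^2-2b\eta\ge b^2,\qquad Y=b-2(1-b)\eta\in[2b^2-b,\,b].$$
After lowering $X$ to $b^2$, we have $0\le Z\le b$, so (17) applies.

For $\eta>b$, they are
$$X=b^2X_0,\qquad X_0=2h-3+2\nu+2\nu^2,\qquad Y=b(2h-1+2b\nu^2).$$
For fixed $h$, the function $\Theta(b)=2(1+h+b)X_0-(2h-1+2b\nu^2)^2$ is concave. Its endpoint values are
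$$\Theta(0)=2/\nu+4\nu-5>0,$$
$$\Theta(1)=\nu^4(3+2h-14h^2+15h^4+6h^5)\ge\nu^4(3-12h^2+15h^4)>0,$$
where we used $h+h^5\ge h^2$. Hence $X_0>0$, and (17) applies when $Y\ge0$. If $Y<0$, then $h<1/2$ and
$$0<X-Y=b(1-2h)+b^2(2h-3+2\nu)\le b(1-2h).$$
So (17) applies again, because $\Theta(0)>0$.

*Step 5: $Q_-\ge0$ when $b>1$.* Discard $\Gamma$ and put $j=(\eta-1)_+$. Use the bound $\int_0^b\zeta jn\le(b-1)\int_0^\infty jn$, and convert all terms in $n$ by (13). This gives $Q_-\ge\int_0^\infty q\varphi\,d\eta$, where
$$q=\begin{cases}b^2-b+(b+2)\eta+(b-3)\eta^2,&\eta\le1,\\ b^2+b-1-bj+2j^2,&1<\eta\le b,\\ 2b^2-b-bj+j^2,&\eta>b.\end{cases}$$
The three expressions are at least $3\eta-2\eta^2$, $b-1$, and $\frac74b^2-b$, respectively. All are nonnegative, which proves (12). □

### 4.3. From the Network to Its Indifference Boundaries

Fix an ordered pair $r,s\in R_w$ and write $\alpha=\alpha_w$. Put
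$$z=\alpha(u_r^*-u_s^*),\qquad y(t)=\alpha\big[(c_s-c_s^*)-(c_r-c_r^*)\big],$$
so that $\alpha(u_s-u_r)=y-z$. By Lemma 1, $|y|\le B/t$ for some $B$.

Describe a type by $(z,\varepsilon')$, where $\varepsilon'=(\varepsilon_q)_{q\ne r}$, and let $p(z,\varepsilon')$ be the density in these coordinates. Let $\gamma(\varepsilon')=\min_{q\ne r,s}(u_q^*-u_s^*)$, with $\gamma=\infty$ if there is no third path. Since $P_s(\mathbf c^*)=\Pr(z>0,\gamma>0)$, definition (2) gives $\int_{\gamma>0}p(0,\varepsilon')\,d\varepsilon'=S_{rs}/(\alpha d_w)$. We average $x_r$ along the boundary:
$$\bar m(z,t)=\frac{\alpha d_w}{S_{rs}}\int_{\gamma>0}x_r(z,\varepsilon',t)\,p(0,\varepsilon')\,d\varepsilon',\qquad\bar\xi(t)=\int(\bar m-\mathbf 1_{z<0})\,dz.$$

**Lemma 3.** *For $t\ge1$, $|\bar m-\mathbf 1_{z<0}|\le Ce^{-\kappa t|z|}$. The function $\bar m$ solves (10) with an added source of size at most $Ct^{-2}e^{-\kappa t|z|}$. Moreover,*
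$$\begin{aligned}d_w\mathbb E\,x_r(z-y)_+^k&=\frac{S_{rs}}\alpha\int\bar m\,(z-y)_+^k\,dz+O(t^{-k-2}),\\ d_w\mathbb E\,x_s(y-z)_+^k&=\frac{S_{rs}}\alpha\int(1-\bar m)(y-z)_+^k\,dz+O(t^{-k-2}).\end{aligned} \tag{18}$$

**Proof.** On $\{\gamma>0\}$ we have $\Delta_r=z_+/\alpha$, $\Delta_s=(-z)_+/\alpha$, and $\Delta_q\ge\gamma+\Delta_s$ for $q\ne r,s$. The first claim follows from (8). Because $|y|\le B/t$, (8) also gives
$$x_q\,(y-z)_+^k\le Ct^{-k}e^{-\kappa t(\gamma+|z|)}\qquad(\gamma>0,\ q\ne r,s). \tag{19}$$
By (3), $x_r$ solves (10) with the source
$$\sum_{q\ne r,s}\big[\alpha x_q(u_q-u_r)_+-\alpha x_r(u_r-u_q)_+-x_q(y-z)_+\big].$$
On $\{\gamma>0\}$, (8) and (19) bound its size by $Ct^{-1}e^{-\kappa t(\gamma+|z|)}$. When finite, $\gamma$ equals one of the differences $u_q^*-u_s^*$, so
$$\int e^{-\kappa t|\gamma|}e^{-\kappa|\varepsilon'|}\,d\varepsilon'\le C/t. \tag{20}$$
Averaging over $\varepsilon'$ proves the second claim.

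For every type, $\Delta_r+\Delta_s\ge\max(|z|/\alpha,-\gamma)$. By (8), the integrands on the left of (18) are therefore at most $Ct^{-k}e^{-\kappa t(|z|+(-\gamma)_+)}$. Three changes, each of size $O(t^{-k-2})$, now lead to the right sides. First, discard the types with $\gamma\le0$, using (20). Second, replace $p(z,\varepsilon')$ by $p(0,\varepsilon')$, which differs from it by at most $C|z|e^{-\kappa|\varepsilon'|}$. Third, replace $x_s$ by $1-x_r$, using (19) and (20). □

**Lemma 4.** *For all $T\ge1$, $\int_1^Ty\,(2t^2\dot{\bar\xi}+3t\bar\xi)\,dt\ge-C$.*

**Proof.** Let $m$ be the solution in Lemma 2 driven by the same $y$. The difference $\bar m-m$ is at most $Ce^{-\kappa|z|}$ in size at $t=1$. It decays at rate $|y-z|$ and receives the source in Lemma 3. Put $V(t)=\int_1^t|y|$. Since $|y-z|\ge|y|+|z|-2\sqrt{|yz|}$,
$$\int_\tau^t|y-z|\ge V(t)-V(\tau)+|z|(t-\tau)-4\sqrt{Bt|z|}.$$
Taking $\kappa\le1$, variation of constants gives
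$$|\bar m-m|\le C\chi(t)e^{-\kappa t|z|/2},\qquad\chi(t)=e^{-V(t)}+\int_1^t\tau^{-2}e^{V(\tau)-V(t)}d\tau.$$
Integrating the difference and its differential equation over $z$, we obtain
$$t|\bar\xi-\xi|+t^2|\dot{\bar\xi}-\dot\xi|\le C(\chi+1/t).$$
Now $\dot\chi=-|y|\chi+t^{-2}$ and $\chi(1)=1$, so $\int_1^\infty|y|\chi\,dt\le2$. Also $\int_1^\infty|y|t^{-1}dt\le B$. The claim follows from Lemma 2. □

### 4.4. Proof of Proposition 1

Lemma 1 gives the flow estimate in (5). To estimate costs, choose an orientation for each pair of paths. By Lemma 3 with $k=1$, the net swapping flow from $s$ to $r$ is $(S_{rs}/\alpha_w)\dot{\bar\xi}_{rs}+O(t^{-3})$. With $\mathbf e_r$ denoting unit vectors, it follows that
$$\dot{\mathbf f}=\sum_{\text{pairs}}\frac{S_{rs}}{\alpha_w}\dot{\bar\xi}_{rs}(\mathbf e_r-\mathbf e_s)+O(t^{-3}).$$
Integration over $[t,\infty)$ gives
$$\mathbf f-\mathbf f^*=\sum_{\text{pairs}}\frac{S_{rs}}{\alpha_w}\bar\xi_{rs}(\mathbf e_r-\mathbf e_s)+O(t^{-2}).$$

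Let $\mathcal B=\sum_a\int_{v_a^*}^{v_a}(c_a(\omega)-c_a^*)\,d\omega\ge0$. Then $\dot{\mathcal B}=(\mathbf c-\mathbf c^*)^T\dot{\mathbf f}$, and Taylor's formula gives $2\mathcal B=\Pi+O(t^{-3})$. Because $(\mathbf c-\mathbf c^*)^T(\mathbf e_r-\mathbf e_s)=-y_{rs}/\alpha_w$,
$$\begin{aligned}\frac d{dt}(2t^2\mathcal B)+t\Pi&=2t^2\dot{\mathcal B}+3t\Pi+O(t^{-2})\\&=-\sum_{\text{pairs}}\frac{S_{rs}}{\alpha_w^2}\,y_{rs}\big(2t^2\dot{\bar\xi}_{rs}+3t\bar\xi_{rs}\big)+O(t^{-2}).\end{aligned}$$
Lemma 4 now gives $\int_1^\infty t\Pi\,dt<\infty$. By (1), $t(\mathbf c-\mathbf c^*)$ is square integrable as a function of $\ln t$. By Lemma 1, its derivative with respect to $\ln t$ is bounded. It therefore tends to zero, which proves (5).

Suppose next that the initial state is regular for $r,s$. Fix $\zeta>0$ and $\delta\in(0,1)$. The types $(\pm\zeta/t,\varepsilon')$ have swapping rates that differ by at most $2\zeta/t$. By (4), regularity, and dominated convergence,
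$$|\bar m(\zeta/t,\delta t)-\bar m(-\zeta/t,\delta t)|\le C\zeta\delta+o(1).$$
On $[\delta t,t]$, (5) gives $y=o(1/t)$, and the source in Lemma 3 has integral $o(1)$. Over this interval, both $\bar m(\zeta/t,\cdot)$ and $1-\bar m(-\zeta/t,\cdot)$ are thus multiplied by $e^{-\zeta(1-\delta)}$, up to an error $o(1)$. Letting $t\to\infty$ and then $\delta\to0$, we find
$$\bar m(\zeta/t,t)+1-\bar m(-\zeta/t,t)\to e^{-\zeta}.$$
Add the two equations in (18) and substitute $z=\zeta/t$. We have $ty\to0$, and Lemma 3 provides a dominating function. Hence
$$t^{k+1}\alpha^kM_{k,rs}\to\frac{S_{rs}}\alpha\int_0^\infty\zeta^ke^{-\zeta}d\zeta=\frac{k!\,S_{rs}}\alpha.$$
This is (6). □

## 5. The Exact Exponent on a Two-Link Network

Cost slopes are absent from the law of gross swapping, but they do affect net flows. Consider one OD pair with demand $d$, logit errors, and two parallel links that each have cost $\sigma_0+\sigma_1v$. Define the congestion gain $g=\sigma_1d/(2\theta)$.

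**Proposition 3.** *Let $0<g<1$, and let $x_1(\varepsilon,0)=(1+\delta)/2$ for all types. If $\delta>0$ is sufficiently small, then $f_1(t)-d/2\sim A\,t^{-(1+g)}$ for some $A>0$.*

**Proof.** Here $m=x_1$ depends on type only through $z=\alpha(\varepsilon_1-\varepsilon_2)$, and it solves (10) exactly for $t\ge0$. The variable $z$ has an even logistic density, with value $1/(4\alpha\theta)$ at zero. Let $\hat p$ be this density rescaled so that $\hat p(0)=1$. Then
$$y=-2\alpha\sigma_1(f_1-d/2)=-g\int(m-\mathbf 1_{z<0})\,\hat p\,dz.$$
Put $L(t)=\int_0^\infty e^{-zt}\hat p\,dz=1/t+O(t^{-2})$. Put also $\psi=2m(0,t)-1$, so that $\dot\psi=y-|y|\psi$ and $\psi(0)=\delta$.

For $z>0$, the error $E=m-\frac12(1+\psi)e^{-zt}$ vanishes initially. Substitution in (10) gives
$$\dot E=-|y-z|E+\min(y_+,z)\,e^{-zt}\psi+(y-z)_+(1-e^{-zt}). \tag{21}$$
The same equation, with $(y,\psi)$ replaced by $(-y,-\psi)$, governs $1-m(-z,t)-\frac12(1-\psi)e^{-zt}$.

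Since $g<1$, we can choose $\beta$ with $g<\beta<2g/(1+g)$. Define
$$N=N(T)=\sup_{t\le T}\,(1+t)^g\big(|\psi|+(1+t)|y|\big),$$
and suppose $N\le1$. Then $t|y|\le1$ and $\int_0^T|y|\le1/g$. The source in (21) is at most $Ce^{-zt}\min(|y|,z)(|\psi|+t|y|)$ in size. Using $\min(|y|,z)\le z^\beta|y|^{1-\beta}$ and $(1+g)(1-\beta)+g>1$, we get $|E|\le CN^{2-\beta}z^\beta e^{-zt}$. Therefore
$$y=-gL\psi+O\big(N^{2-\beta}(1+t)^{-1-\beta}\big). \tag{22}$$
The same expansion holds for $\dot\psi$, because $|y\psi|\le N^2(1+t)^{-1-2g}$.

The integrating factor $\Lambda=\exp(g\int_0^tL)$ is asymptotic to a positive multiple of $t^g$. Hence
$$\frac d{dt}(\Lambda\psi)=O\big(N^{2-\beta}(1+t)^{-1-\beta+g}\big),$$
which is integrable. It follows that $N\le C(\delta+N^{2-\beta})$, with $C$ independent of $\delta$ and $T$. Since $N(0)=O(\delta)$, continuity gives $N=O(\delta)$ for all $T$ when $\delta$ is small. Thus $\Lambda\psi$ converges to $\delta+O(\delta^{2-\beta})>0$, and (22) proves the claim. □

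On this network, the linearized logit dynamic decays as $e^{-(1+g)\alpha t}$. Persistent errors under Smith's rule produce the same exponent, with $\alpha t$ replaced by $\ln t$.

The example also shows that the powers in (5) cannot be improved in general. For costs, this follows by taking $g$ small. For flows, take $\sigma_1=0$, where direct integration gives $f_1-d/2\sim\delta d/(4\alpha\theta t)$.

## 6. Conclusion and Future Research

Giving travelers persistent perception errors and giving paths an entropy term lead to the same logit SUE, but to different relaxation under Smith's rule. With the entropy term, convergence is exponential. With persistent errors and a regular initial state, swapping decays as $t^{-2}$, and costs settle faster than travelers sort themselves. Nearly constant travel times therefore need not indicate that route adjustment has finished. Within this model, ratios of late swapping volumes for an OD pair also reveal the ratios of its substitution coefficients.

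Several questions remain open. We have not determined the exact decay of net flows on general networks, or on two links when $g\ge1$. Our proof uses the existence of a cost potential and the linearity of Smith's rule, so asymmetric link interactions and other protocols require further work. It would also be useful to study errors that are renewed slowly over time.
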